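# Distribution of Eigenvector Overlaps at the Non-Hermitian Hard Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting joint distribution of a nonzero eigenvalue near the origin and its eigenvector overlap for the Gaussian ensembles of the seven classes AIII$^\dagger$, BDI$_0$, CII$_0$, D, C, CI$_0$ and DIII$_0$, in every fixed topological sector. One formula covers all seven classes, and the convergence holds in total variation and for all moments of order below two. For the first moment we prove the hard-edge formula that Chen, Xiao and Ryu obtained with replicas. Its two terms come from two Ward identities that are exact at finite matrix size. We also obtain the overlap between the eigenvalues $z$ and $-z$, the tail of the distribution, and its crossover to an inverse gamma law. No replica limit is used.

## I. Introduction

The sensitivity of an eigenvalue of a non-Hermitian matrix is measured by its diagonal eigenvector overlap, or Petermann factor. For the complex Ginibre ensemble, Chalker and Mehlig found its mean [3]. Bourgade and Dubach [4] and Fyodorov [5] later found its distribution, which in the bulk is an inverse gamma law. This law is universal for complex matrices with independent entries [6]. It also holds for Gaussian complex symmetric matrices [7], and Ref. [8] conjectures it for self-dual matrices. Its variance is infinite, so the mean gives only limited information about an individual overlap.

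Seven further symmetry classes have a rotation-invariant spectrum in which $z$ is paired with $-z$. The origin is then a hard edge. Chen, Xiao and Ryu [1] computed the mean overlap there by continuing a fermionic partition function to zero replicas. They found

$$\pi\mathcal O_1(z)=\frac\beta4\left[1+\mathcal P_1(|z|^2)\right],\tag{1}$$

where $\mathcal P_1$ is the Poisson transform of a Hermitian hard-edge density. Their calculation builds on the replica duality for eigenvalues of Ref. [2]. We know of no earlier proof of Eq. (1) for these seven classes, and of no formula for the distribution behind it.

Here we find that distribution for the Gaussian ensembles and deduce Eq. (1). We use the Kac–Rice formula, which was applied to single eigenvectors in Refs. [9,7]. We apply it instead to the invariant subspace of the pair $\pm z$, which treats all seven classes at once. The resulting average of characteristic polynomials is evaluated by a duality of the kind developed in Refs. [10,11], extended to include a large perturbation of low rank.

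Section II states the results and Sec. III proves them. Section IV concludes. Appendix A evaluates the characteristic polynomial average, Appendix B bounds the number of small eigenvalues, and Appendix C identifies $\mathcal P_1$.

## II. Summary of Main Results

### A. Symmetry Classes

Matrices have size $dN$, where $d=2$ if $\beta=4$ and $d=1$ otherwise. We write

$$\tau=\tfrac1d\operatorname{Tr},\qquad \|X\|^2=\tau(XX^\dagger),\qquad X^\sharp=\Omega^{-1}X^T\Omega,$$

with $\Omega$ given in Table I. The symbol $J$ denotes a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. In the five chiral classes, $H=\left(\begin{smallmatrix}0&A\\B&0\end{smallmatrix}\right)$ with $A$ of size $n_1\times n_2$.

**Table I.** The seven classes. In each of them $p+q=\beta$.

| Class | Constraint | $\Omega$ | $\beta$ | $(p,q)$ | Sector $\nu$ |
|---|---|---|---|---|---|
| BDI$_0$ | $B=A^T$ | $I$ | 1 | (1,0) | $n_1-n_2$ |
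| CI$_0$ | $A,B$ symmetric | $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ | 1 | (0,1) | 0 |
| D | $H^\sharp=-H$ | $I$ | 2 | (2,0) | $N\bmod2$ |
| AIII$^\dagger$ | $A,B$ arbitrary | none | 2 | (1,1) | $n_1-n_2$ |
| C | $H^\sharp=-H$ | $J$ | 2 | (0,2) | 0 |
| DIII$_0$ | $A,B$ antisymmetric | $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ | 4 | (3,1) | $N\bmod2$ |
| CII$_0$ | $B=J^{-1}A^TJ$ | $J$ | 4 | (1,3) | $(n_1-n_2)/2$ |

Let $\mathfrak m$ be the space of all complex matrices if $\beta=2$, and of those with $X^\sharp=X$ otherwise. In the chiral classes, let $\sigma$ be conjugation by $\operatorname{diag}(I,-I)$. In classes D and C, let $\sigma X=X^\sharp$. Then $\mathfrak m$ is the orthogonal sum of the eigenspaces $\mathfrak m_\pm$ of $\sigma$, and we write $X=X_++X_-$. On $\mathfrak m$ we put $\Delta(X)=\det X$ if $d=1$ and $\Delta(X)=\operatorname{Pf}(\Omega X)$ if $d=2$.

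**Throughout, $H\in\mathfrak m_-$ has density proportional to $e^{-\beta\|H\|^2/4}$, the index $\nu\ge0$ is fixed, and $N\ge\nu+8$.** This is the normalization of Ref. [1]. Negative indices are obtained by exchanging the chiral blocks. We set $\nu_*=\nu$ if $p=1$ and $\nu_*=0$ otherwise.

### B. Eigenvector Overlaps

Almost surely $H$ is diagonalizable. Counting Kramers pairs once, it has $\nu$ zero eigenvalues and $N-\nu$ distinct nonzero eigenvalues $\lambda_a$. Let $\Pi_a$ and $\Pi_{-a}=\sigma\Pi_a$ be the spectral projectors of $\lambda_a$ and $-\lambda_a$. The overlaps are $O_{ab}=\tau(\Pi_a\Pi_b^\dagger)$.

Each matrix $\Pi_a\pm\Pi_{-a}$ has two nonzero singular values of multiplicity $d$. Section III A shows that their product is the same for both signs. We can therefore define $y>0$, $\varphi$ and $\psi$ by writing the singular values as

$$\Pi_a+\Pi_{-a}:\ \sqrt{\tfrac N{2y}}\,e^{\pm\varphi/2},\qquad \Pi_a-\Pi_{-a}:\ \sqrt{\tfrac N{2y}}\,e^{\pm\psi/2}.\tag{2}$$

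If $p=0$, then $\varphi=0$. If $p=1$, we assign $e^{+\varphi/2}$ to the first block row, so that $\varphi\in\mathbb R$. Otherwise we take $\varphi\ge0$. The same rules apply to $q$ and $\psi$. With $O_a^\pm=\|(\Pi_a)_\pm\|^2$, we have exactly

$$O_a^+=\frac{N\cosh\varphi}{4y},\quad O_a^-=\frac{N\cosh\psi}{4y},\quad O_{aa}=O_a^++O_a^-,\quad O_{a,-a}=O_a^+-O_a^-.\tag{3}$$

Let $\omega_m$ be the radial volume measure of $m$-dimensional hyperbolic space:

$$\omega_0=\delta_0,\quad d\omega_1=d\varphi,\quad d\omega_2=2\pi\sinh\varphi\,d\varphi,\quad d\omega_3=4\pi\sinh^2\varphi\,d\varphi.$$

Put $d\mathsf m=dy\,d\omega_p(\varphi)\,d\omega_q(\psi)$. We denote by $\rho_N(z,y,\varphi,\psi)$ the mean density of the points $(\lambda_a,y,\varphi,\psi)$ with respect to $d^2z\,d\mathsf m$. We abbreviate

$$s=|z|^2,\qquad o=\frac{O_{aa}}N=\frac{\cosh\varphi+\cosh\psi}{4y}.$$

### C. Hard-Edge Distribution

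For random angles $\theta_1,\dots,\theta_\beta$ distributed as in Table II, define

$$\langle g\rangle=\mathbb E\Big[g(\theta)\exp\sum_j(s\cos\theta_j-i\nu\theta_j)\Big].$$

With $u=y+s\cosh\psi$, let

$$G=e^{\beta\nu_*\varphi-\beta u\cosh\varphi}\Big\langle\prod_{j=1}^\beta\big[u+s\cosh(\varphi+i\theta_j)\big]\Big\rangle,\qquad \rho=\frac c\pi\,s^q\,y\,G.\tag{4}$$

**Table II.** Angles and normalization constants.

| Class | Law of $(\theta_j)$ | $c$ |
|---|---|---|
| BDI$_0$ | uniform on the circle | $1/2$ |
| CI$_0$ | density $\frac2\pi\sin^2\theta$ on $[0,\pi]$ | $1/4$ |
| D | with equal probability, $(0,\pi)$ or $(\theta,-\theta)$ with $\cos\theta$ uniform | $8/\pi$ |
| AIII$^\dagger$ | eigenphases of CUE(2) | $2$ |
| C | $x_j=\cos\theta_j$ have density $\frac38\lvert x_1-x_2\rvert$ | $8/(3\pi)$ |
| DIII$_0$ | eigenphases of a Haar matrix in O(4) | $128/\pi$ |
| CII$_0$ | eigenphases of COE(4) | $128/(3\pi)$ |

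**Theorem 1.** *For each of the seven Gaussian ensembles, each fixed $\nu$ and each $0\le\gamma<2$,*

$$\lim_{N\to\infty}\int(1+o)^\gamma\,|\rho_N-\rho|\,d\mathsf m=0,$$

*uniformly for $z$ in compact subsets of $\mathbb C\setminus\{0\}$.*

For example, in the two classes with $\beta=1$,

$$\begin{aligned}\rho^{\mathrm{BDI}_0}&=\frac y{2\pi}e^{\nu\varphi-u\cosh\varphi}\Big[uI_\nu(s)+\frac s2\big(e^\varphi I_{\nu-1}(s)+e^{-\varphi}I_{\nu+1}(s)\big)\Big],\\ \rho^{\mathrm{CI}_0}&=\frac y{2\pi}e^{-u}\big[uI_1(s)+sI_2(s)\big].\end{aligned}\tag{5}$$

Here and below, $I_m$ and $K_m$ are modified Bessel functions.

### D. Mean Overlaps

Let $R_1(z)=\int\rho\,d\mathsf m$ be the limiting eigenvalue density. By Theorem 1, the limits

$$\mathcal O^\pm(z)=\lim_{N\to\infty}\frac1N\mathbb E\sum_aO_a^\pm\,\delta^{(2)}(z-\lambda_a)$$

exist for $z\ne0$. The quantity in Eq. (1) is $\mathcal O_1=\mathcal O^++\mathcal O^-$.

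**Theorem 2.** *For the same ensembles and $z\ne0$,*

$$\pi\mathcal O^-=\frac\beta4,\qquad \pi\mathcal O^+=\frac\beta4\mathcal P_1(s),\qquad \pi R_1=\frac d{ds}\big[s\mathcal P_1(s)\big],\tag{6}$$

*with $\mathcal P_1$ given in Table III. In particular, Eq. (1) holds. The corresponding density of $O_{a,-a}$ is $\frac\beta{4\pi}(\mathcal P_1-1)$.*

**Table III.** The functions $\mathcal P_1$, which are those of Ref. [1] in rearranged form. Here $\mathcal B_m(x)=x[I_mK_m+I_{m+1}K_{m-1}](x)+m/x$.

| Class | $\mathcal P_1(s)$ |
|---|---|
| BDI$_0$ | $\mathcal B_\nu(s)+I_\nu(s)\int_s^\infty K_\nu$ |
| CI$_0$ | $\mathcal B_0(s)-I_1(s)K_0(s)$ |
| D | $1+[1-(-1)^\nu e^{-2s}]/(2s)$ |
| AIII$^\dagger$ | $\mathcal B_\nu(s)$ |
| C | $1-(1-e^{-2s})/(2s)$ |
| DIII$_0$ | $\mathcal B_0(2s)-I_1(2s)K_0(2s)+1/(2s)-(-1)^\nu K_1(2s)$ |
| CII$_0$ | $\mathcal B_{2\nu}(2s)-K_{2\nu}(2s)\int_0^{2s}I_{2\nu}$ |

### E. Overlaps at a Fixed Eigenvalue and Their Asymptotics

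Given $\lambda_a=z$, the limiting law of $O_{aa}/N$ is the law of $o$ under $\rho\,d\mathsf m/R_1$. We denote it by $\mathbb P_z$.

**Corollary 3.** *For $z\ne0$,*

$$\lim_{x\to\infty}x^2\,\mathbb P_z(o>x)=\frac{c\,s^q}{32\pi R_1}\int(\cosh\varphi+\cosh\psi)^2\,G|_{y=0}\,d\omega_p\,d\omega_q.$$

*As $|z|\to\infty$, $\mathbb P_z$ converges weakly to the law with density $(\beta/2)^2x^{-3}e^{-\beta/(2x)}$.*

The second limit is taken after $N\to\infty$. For $\beta=1,2$ it agrees with the bulk laws of Refs. [4,5,7]. For $\beta=4$ it has the inverse gamma form conjectured in Ref. [8].

## III. Kac–Rice Method

### A. Joint Density at Finite $N$

**Frames.** Call a pair of unitaries $(\mathcal L,\mathcal R)$ admissible if $\mathcal L^\dagger=\mathcal R^\sharp$ and, in the chiral classes, both are block diagonal. In class AIII$^\dagger$ we require only that both are block diagonal. The map $X\mapsto\mathcal L^\dagger X\mathcal R$ preserves $\mathfrak m_\pm$ and the law of $H$.

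The *corner* consists of the first $d$ coordinates of each chiral block, or of the first two coordinates in classes D and C. Split the columns accordingly, $\mathcal R=(R,R_\perp)$ and $\mathcal L=(L,L_\perp)$, and put

$$S=L^\dagger R,\quad V=L^\dagger HR,\quad H'=L_\perp^\dagger HR_\perp,\quad h=S^{-1}V,\quad h'=VS^{-1},\quad \Pi=RS^{-1}L^\dagger.$$

For fixed frames, $V$, $H'$ and the off-diagonal part of $\mathcal L^\dagger H\mathcal R$ are independent. The matrix $H'$ belongs to the same ensemble with $N-2$ in place of $N$.

The following facts about the corner can be read off from Table I.

1. The matrices $S$ and $V$ range over spaces of complex dimension $p+1$ and $q+1$. Each space has coordinates $x_i$ in which $\|X\|^2=2\sum|x_i|^2$ and $|\Delta(X)|=|\sum x_i^2|$.
2. We have $h^2=z^2I$ for a scalar $z$, and $s=|\Delta(V)/\Delta(S)|$.
3. In every product of a block of $S^{-1}$ with a block of $V$, one factor is a multiple of a unitary. In classes D and C the whole corner is one block. Consequently $\|h\|^2+\|h'\|^2=\|S^{-1}\|^2\|V\|^2$.

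Let $\epsilon_1,\epsilon_2$ be the singular values of $S$, each of multiplicity $d$. For Haar frames, the blocks of $S$ are corners of circular-ensemble matrices. Their known laws [12] give $S$ a Lebesgue density proportional to $\prod_i(1-\epsilon_i^2)^{\kappa_i}$ on $\epsilon_i<1$. In the order of Table I,

$$\kappa_i=\tfrac{n_i-3}2,\quad \tfrac{N-4}4,\quad \tfrac{N-5}2,\quad n_i-2,\quad \tfrac{N-3}2,\quad N-4,\quad n_i-3.$$

In every class, $0\le\kappa_i=\beta N/4+O(1)$.

**Invariant subspaces as zeros.** The pairs $(\operatorname{ran}R,\operatorname{ran}L)$ are parametrized by a product of complex Grassmannians. The space $\operatorname{ran}R$ is $H$-invariant exactly when

$$\Psi:=L_\perp^\dagger(1-\Pi)HR=L_\perp^\dagger HR-L_\perp^\dagger Rh=0.\tag{7}$$

The left equation $L^\dagger HR_\perp=h'L^\dagger R_\perp$ follows by applying $\sharp$. In class AIII$^\dagger$ we impose it separately. Solutions with $S$ and $V$ invertible correspond bijectively to the pairs $\pm z$ of nonzero eigenvalues. At such a solution, fact 2 gives

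$$\Pi_{\pm z}=\tfrac12R(1\pm h/z)S^{-1}L^\dagger=\tfrac12R(S^{-1}\pm zV^{-1})L^\dagger.\tag{8}$$

This justifies Eq. (2). Together with fact 3, it also gives

$$\epsilon_{1,2}^2=\frac{2y}Ne^{\mp\varphi},\qquad \|V\|^2=\frac{4sy}N\cosh\psi,\qquad \|h\|^2+\|h'\|^2=4s\cosh\varphi\cosh\psi.\tag{9}$$

Equation (7) fixes the off-diagonal part of $\mathcal L^\dagger H\mathcal R$. The Gaussian weight of this part together with $V$ is

$$\exp\Big[-\frac\beta4\big(\|h\|^2+\|h'\|^2-\|V\|^2\big)\Big]=e^{-\beta s\cosh\psi\,(\cosh\varphi-y/N)}.\tag{10}$$

**The Jacobian.** Let $\delta R=R_\perp X$. Since $\Pi R=R$, we have $\delta\Pi\,R=(1-\Pi)\delta R$. At a zero of $\Psi$, therefore,

$$\delta\Psi=\mathsf AX-\mathsf BXh,\qquad \mathsf A=L_\perp^\dagger(1-\Pi)HR_\perp,\qquad \mathsf B=L_\perp^\dagger(1-\Pi)R_\perp.$$

In classes D and C the matrix $X$ is unconstrained. The complex determinant of this map is $\det(\mathsf A-z\mathsf B)\det(\mathsf A+z\mathsf B)=\pm\det(\mathsf A-z\mathsf B)^2$.

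In the chiral classes, $X=\operatorname{diag}(X_1,X_2)$. Put $g=h_{12}/z$, so that $h_{21}=zg^{-1}$, and write $X_2=\tilde X_2g$. The two blocks of $\delta\Psi$ become

$$(\mathsf A_{12}\tilde X_2-z\mathsf B_{11}X_1)g,\qquad \mathsf A_{21}X_1-z\mathsf B_{22}\tilde X_2.$$

The determinant is thus $\pm\det(\mathsf A-z\mathsf B)^d(\det g)^{n_1-n_2}$. In classes BDI$_0$ and CII$_0$, $|\det g|^2=|\det h_{12}/\det h_{21}|=e^{d\varphi}$. In class AIII$^\dagger$, $|g|^2=e^\varphi|V_{12}/V_{21}|$, and the left equation supplies a second determinant with $V_{12}$ and $V_{21}$ exchanged in this ratio. In all seven classes the real Jacobian is therefore

$$e^{\beta\nu_*\varphi}\,|\Delta(\mathsf A-z\mathsf B)|^{2\beta}.\tag{11}$$

By the polar decomposition of a unitary, symmetric unitary or self-dual unitary matrix [13], we may choose the complementary frames so that

$$\mathcal L^\dagger\mathcal R=\begin{pmatrix}S&\sqrt{1-SS^\dagger}\\ \sqrt{1-S^\dagger S}&-S^\dagger\end{pmatrix}\oplus I.$$

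Since $(1-\Pi)(H-z)=H-z+2z\Pi_{-z}$, we obtain $\mathsf A-z\mathsf B=H'+M$, where

$$M=\Big[zS^\dagger+\sqrt{1-S^\dagger S}\;\Xi\,\sqrt{1-SS^\dagger}\Big]\oplus(-zI),\qquad \Xi=z(S^{-1}-zV^{-1}).\tag{12}$$

By Eq. (8), $\Xi$ has rank $d$ and $\|\Xi\|^2=4sNo$.

**The measure.** A vector in $\mathbb C^{m+1}$ can be written as $x=\sqrt r\,e^{i\alpha}[\cosh(\varphi/2)e+i\sinh(\varphi/2)e']$, with $e,e'$ real and orthonormal, and with $\varphi=0$ if $m=0$. Here $r=|\sum x_i^2|$. The singular value decomposition of $(\operatorname{Re}x,\operatorname{Im}x)$ shows that Lebesgue measure is $r^m\,dr\,d\omega_m(\varphi)$ times a finite angular measure. For $S$ we have $r=2y/N$, and for $V$ we have $r=2sy/N$. Hence

$$dS\,dV\propto s^qy^{\beta+1}\,ds\,d\mathsf m\;d(\text{angles}).$$

We now apply the Kac–Rice formula, which here is the area formula for the map that reconstructs $H$ from the subspaces, $V$ and $H'$. The phase of $z$ is uniform because $e^{i\alpha}H$ has the same law as $H$. We obtain the exact expression

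$$\rho_N=c_N\,s^qy^{\beta+1}\prod_{i=1}^2(1-\epsilon_i^2)^{\kappa_i}\;e^{\beta\nu_*\varphi-\beta s\cosh\psi(\cosh\varphi-y/N)}\;\frac{\mathbb E|\Delta(H'+M)|^{2\beta}}{Z_{N,\beta}}\tag{13}$$

for $\epsilon_i<1$, and $\rho_N=0$ otherwise. The expectation includes the angular variables. The constant $Z_{N,\beta}$ is defined next, and $c_N>0$ is determined asymptotically in Sec. III D.

### B. Hard-Edge Limit

The following lemma is proved in Appendix A. We need it for $k=\beta$, and also for $k=2$ when $\beta=4$. In the latter case, O(4) and COE(4) in Table II are replaced by O(2) and COE(2).

**Lemma 4.** *Let $z_N\to z$. Suppose that $M_N+z_NI\in\mathfrak m$ is supported on a fixed set of coordinates, and that $(M_N+z_NI)/\sqrt N\to\mu$ with $\operatorname{rank}\mu\le d$. Let $w_0=\|\mu_-\|^2$. Let $w_1,w_2$ be the two $d$-fold squared singular values of $\mu_+$ that can be nonzero, with $w_i$ belonging to block $i$ if $p=1$. Then*

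$$\frac{\mathbb E|\Delta(H'+M_N)|^{2k}}{Z_{N,k}}\longrightarrow\Big\langle\prod_{j=1}^k\big(1+w_0+w_1e^{i\theta_j}+w_2e^{-i\theta_j}\big)\Big\rangle,$$

*where $Z_{N,k}>0$ does not depend on $M_N$ or $z_N$.*

In Eq. (12), fix $y,\varphi,\psi$ and the angles. Then $\mu=\Xi/\sqrt N$, which gives

$$w_0=\frac{s\cosh\psi}y,\qquad w_{1,2}=\frac{se^{\pm\varphi}}{2y}.$$

By Eq. (9), $\prod_i(1-\epsilon_i^2)^{\kappa_i}\to e^{-\beta y\cosh\varphi}$. Thus $\rho_N/c_N\to s^qyG$ pointwise, locally uniformly in $z\ne0$.

To dominate the convergence, write the term containing $\Xi$ in Eq. (12) as $t\sqrt N\mu'$, where $\|\mu'\|=1$ and $t^2\le4so$. Since $\mu'$ has rank $d$, $\Delta(H'+M)$ is affine in $t$. At $t=0$ and $t=1$, the normalized moments are uniformly bounded by Lemma 4 and compactness. The triangle inequality in $L^{2\beta}$ then bounds the last factor of Eq. (13) by $C(1+o)^\beta$.

For large $N$ we have $\kappa_i\ge\beta N/8$, and $y\le N/2$ always. On compact subsets of $\mathbb C\setminus\{0\}$ it follows that

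$$\frac{\rho_N}{c_N}\le C\,y\,(y+\cosh\varphi+\cosh\psi)^\beta\exp\Big[\beta\nu|\varphi|-\frac\beta2(y+s\cosh\psi)\cosh\varphi\Big].\tag{14}$$

This bound is integrable against $(1+o)^\gamma d\mathsf m$ for $\gamma<2$. Theorem 1 will therefore follow once we show that $\pi c_N\to c$.

At fixed $N$ the variable $y$ is bounded, so Eq. (14) holds with a constant depending on $N$. In particular, the sum of $O_{aa}$ over the eigenvalues in any closed annulus avoiding the origin belongs to $L^\gamma$ for $\gamma<2$.

### C. Ward Identities

Let $f$ be smooth on $\mathbb R$, with $f=0$ near $-\infty$ and $f''$ compactly supported. Write $f_a=f(\log|\lambda_a|^2)$, and define $f'_a$ and $f''_a$ likewise. In sums over eigenvalues, zero is counted $\nu$ times.

**Proposition 5.** *At finite $N$,*

$$\mathbb E\sum_af''_a\frac{O_a^-}{|\lambda_a|^2}=\frac\beta4\,\mathbb E\sum_af'_a,\tag{15}$$

$$\mathbb E\sum_af''_a\Big(O_a^+-\frac12\Big)=\frac\beta4\operatorname{Re}\mathbb E\sum_a\sum_{b\ne a}f'_a\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}.\tag{16}$$

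Equation (15) uses the fact that overlaps are diffusion coefficients of eigenvalues [4]. Equation (16) is a microscopic counterpart of the relation between overlaps and the radial eigenvalue distribution found in Ref. [14].

*Proof.* We apply two symmetric diffusion operators $\mathsf L$ to $F=\sum_af_a$. Away from a complex algebraic hypersurface $\mathcal D$, the spectrum is generic and $F$ is smooth.

First take the Ornstein–Uhlenbeck operator, written in orthonormal coordinates on $\mathfrak m_-$:

$$\mathsf L=\sum_i\Big[\partial_i\bar\partial_i-\frac\beta8(H_i\partial_i+\bar H_i\bar\partial_i)\Big].$$

The eigenvalue $\lambda_a$ is holomorphic and homogeneous of degree one. Since $d\lambda_a=\tau(\Pi_a\,dH)$, we have $\sum_i|\partial_i\lambda_a|^2=O_a^-$. Hence

$$\mathsf LF=\sum_a\Big[f''_a\frac{O_a^-}{|\lambda_a|^2}-\frac\beta4f'_a\Big].$$

Next let $T$ run over a Hermitian orthonormal basis of $\mathfrak m_+$. The flow $H\mapsto e^{itT/2}He^{itT/2}$ preserves the law of $H$. Let $\mathsf L$ be the sum of the squares of its generators. The eigenvalues along the flow are those of $e^{itT}H$, and perturbation theory at $t=0$ gives

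$$(\log\lambda_a)'=i\tau(T\Pi_a),\qquad(\log\lambda_a)''=-\sum_{b\ne a}\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}\,\tau(T\Pi_aT\Pi_b).$$

In this formula $b$ runs over distinct eigenspaces. We have $\sum_T|\tau(T\Pi_a)|^2=O_a^+$ and $\sum_T\tau(T\Pi_a)^2=\tau((\Pi_a)_+^2)=\frac12$.

The map $P_{ab}X=\Pi_aX\Pi_b+\Pi_bX\Pi_a$ is a projection on $\mathfrak m$. Its rank is $\beta$, or $\beta\nu$ when $b$ is the kernel. For $b\ne\pm a$, the trace of $P_{ab}\sigma$ vanishes because $P_{ab}\sigma P_{ab}=P_{ab}P_{-a,-b}\,\sigma=0$. Therefore

$$\sum_T\tau(T\Pi_aT\Pi_b)=\tfrac14\operatorname{Tr}_{\mathfrak m}[P_{ab}(1+\sigma)]=\tfrac14\operatorname{rank}P_{ab}.$$

The term $b=-a$ has coefficient $\lambda_a+\lambda_b=0$. We conclude that

$$\mathsf LF=2\sum_af''_a\Big(O_a^+-\frac12\Big)-\frac\beta2\operatorname{Re}\sum_a\sum_{b\ne a}f'_a\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}.$$

It remains to prove that $\mathbb E\,\mathsf LF=0$ in both cases, despite the singularities on $\mathcal D$. Symmetrizing in $a$ and $b$ shows that the double sum is bounded at fixed $N$. The function $F$ is locally bounded and grows logarithmically. The $L^\gamma$ bound at the end of Sec. III B therefore gives $(1+|F|)\mathsf LF\in L^1$.

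Let $\Gamma$ be the gradient form of $\mathsf L$, so that $\mathbb E[\eta\,\mathsf LF]=-\mathbb E\,\Gamma(\eta,F)$ for smooth $\eta$ with compact support off $\mathcal D$. A complex hypersurface has zero capacity. Thus there are such cutoffs $0\le\eta_n\le1$ with $\eta_n\to1$ almost everywhere and $\mathbb E[(1+F^2)\Gamma(\eta_n,\eta_n)]\to0$. Integration by parts gives

$$\mathbb E[\eta_n^2\Gamma(F,F)]=-\mathbb E[\eta_n^2F\,\mathsf LF]-2\mathbb E[\eta_nF\,\Gamma(\eta_n,F)].$$

By the Cauchy–Schwarz inequality and Fatou's lemma, $\mathbb E\,\Gamma(F,F)<\infty$. Then $\mathbb E[\eta_n\mathsf LF]=-\mathbb E\,\Gamma(\eta_n,F)\to0$. ∎

### D. Normalization and Asymptotics

Put $\mathcal J(s)=s^q\int\cosh\psi\,G\,d\mathsf m$. To find its limit as $s\to\infty$, rescale $\varphi$, $\psi$ and $\theta_j\in(-\pi,\pi]$ by $s^{-1/2}$. The product in Eq. (4) is asymptotic to $(2s)^\beta$, and the factors containing $\nu$ tend to one. Dominated convergence applies because $\cosh\varphi\cosh\psi-1\ge(\cosh\varphi-1)+(\cosh\psi-1)$ and $1-\cos\theta\ge2\theta^2/\pi^2$.

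After normalization, $G\,d\mathsf m$ therefore converges, with moments, to a product law. In this law $y$ is exponential with rate $\beta$. The variables $\sqrt{\beta s}\,|\varphi|$ and $\sqrt{\beta s}\,|\psi|$ are lengths of standard Gaussian vectors in $\mathbb R^p$ and $\mathbb R^q$. In particular,

$$\mathcal J(\infty)=\frac b\beta\Big(\frac{8\pi}\beta\Big)^{\beta/2},\qquad b=\lim_{s\to\infty}s^{q+\beta/2}e^{-\beta s}\langle1\rangle.$$

The constant $b$ is a Gaussian integral of the leading part of the angular density at $\theta=0$. For COE(4) it is Mehta's integral [12]. In the order of Table II,

$$b=\frac1{\sqrt{2\pi}},\quad \frac2{\sqrt{2\pi}},\quad \frac18,\quad \frac1{2\pi},\quad \frac38,\quad \frac1{32\pi},\quad \frac3{32\pi}.$$

In each class this gives $\mathcal J(\infty)=\beta/c$.

Now take $f'=1$ near $+\infty$ in Eq. (15), and divide by $N$. By Appendix B, the right-hand side tends to $\beta/4$. With $\ell=\log s$, we obtain

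$$\pi c_N\Big[\int f''(\ell)\,\mathcal J(e^\ell)\,d\ell+o(1)\Big]\longrightarrow\beta\qquad\text{whenever }\int f''=1.$$

Choosing $f''\ge0$ supported at large $\ell$ shows that $c_N$ has a positive finite limit. Varying $f''$ then shows that $\mathcal J$ is constant. Hence $\mathcal J\equiv\beta/c$ and $\pi c_N\to c$. This proves Theorem 1, and it also gives $\pi\mathcal O^-=c\mathcal J/4=\beta/4$. ∎

The event $o>x$ in Corollary 3 is $y<(\cosh\varphi+\cosh\psi)/(4x)$. Rescaling $y$ by $x$ and using dominated convergence gives the first assertion. As $s\to\infty$ under $\rho\,d\mathsf m/R_1$, we have $\varphi,\psi\to0$, and the density of $y$ tends to $\beta^2ye^{-\beta y}$. Since $o\sim1/(2y)$, the second assertion follows. ∎

### E. Mean Overlaps

Define $\mathcal P(s)$ by $\pi\mathcal O^+=\frac\beta4\mathcal P$. The large-$s$ limit of Sec. III D gives

$$\mathcal P(s)=\frac{\int\cosh\varphi\,G\,d\mathsf m}{\int\cosh\psi\,G\,d\mathsf m},\qquad\lim_{s\to\infty}\big[s\mathcal P(s)-s\big]=\frac{p-q}{2\beta}.\tag{17}$$

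Take $f'$ compactly supported in Eq. (16), and put $g(\lambda)=\lambda f'(\log|\lambda|^2)$. The double sum equals

$$-(N-1)\sum_af'_a+\sum_{\lambda_a\ne\lambda_b}\frac{g(\lambda_a)-g(\lambda_b)}{\lambda_a-\lambda_b}.$$

Let $n_g$ count the eigenvalues in the support of $g$, and let $n(r)$ count those with $|\lambda|\le r$. Because $g$ is Lipschitz and compactly supported, the last sum is bounded in modulus by

$$Cn_g\sum_b(1+|\lambda_b|)^{-1}\le Cn_g\,[n(r)+N/r].$$

By Theorem 1, $\mathbb En_g$ is bounded. Appendix B then shows, on letting $N\to\infty$ and afterwards $r\to\infty$, that the expectation of this bound is $o(N)$. Dividing Eq. (16) by $N$ gives

$$\int f''(\ell)\,s\mathcal P\,d\ell=-\int f'(\ell)\,s\,\pi R_1\,d\ell.$$

Thus $(s\mathcal P)'=\pi R_1$. Appendix C shows that $\mathcal P=\mathcal P_1$, which completes the proof of Theorem 2. ∎

## IV. Conclusion

Equation (4) gives the hard-edge law of the diagonal overlap, jointly with the overlap between $z$ and $-z$, in all seven Gaussian classes and all fixed sectors. It also explains the two terms of Eq. (1). The constant term measures the response of an eigenvalue to perturbations in $\mathfrak m_-$, which preserve the pairing $z\leftrightarrow-z$. The term $\mathcal P_1$ measures the response to perturbations in $\mathfrak m_+$, which break it.

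We have not proved universality beyond Gaussian entries, and we have not treated the bulk off-diagonal formula of Ref. [1]. The proof of Eq. (16) uses only integrability and invariance under admissible pairs, so it may be a useful starting point for other invariant ensembles.

## Appendix A: Proof of Lemma 4

### 1. Pfaffian Duality

We choose a linear map $\iota$ from $\mathfrak m$ to antisymmetric matrices such that $|\operatorname{Pf}\iota(X)|=|\Delta(X)|^k$. In the following list, subscripts on $I$ and $J$ denote matrix sizes.

$$\begin{aligned}\beta=1&:\ \Omega X\otimes J_2,&\qquad \mathrm D&:\ X_-\otimes I_4+X_+\otimes iJ_4,\\ \beta=4&:\ \Omega X\otimes I_k,& \mathrm C&:\ \Omega X_-\otimes J_4+\Omega X_+\otimes iI_4,\\ \mathrm{AIII}^\dagger&:\ \left(\begin{smallmatrix}0&X\\-X^T&0\end{smallmatrix}\right)\otimes I_2.\end{aligned}$$

The matrix $\mathcal H=\iota(H')$ is a direct sum of one or two independent blocks of the types below. Let $v$ be the variance of a generic entry of the block's Gaussian matrix $A$. To each block we attach a Gaussian matrix $Q$ of fixed size, with entries of variance $v$.

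- For $A\otimes I$ with $A$ antisymmetric, take $Q$ real and $\mathcal Q=I\otimes Q$.
- For $A\otimes J$ with $A$ symmetric, take $Q$ quaternion real, so that $\mathbb EQ_{ac}Q_{bd}=vJ_{ab}J_{cd}$, and $\mathcal Q=I\otimes Q$.
- For an off-diagonal block $A\otimes E$ with $A$ unconstrained and $E\in\{I,J\}$, take $Q$ complex and $\mathcal Q=(I\otimes Q)\oplus(I\otimes E^T\bar QE)$.

Let $\mathcal Q$ now denote the direct sum over blocks. Substitution gives

$$\mathbb E\,\mathcal H_{ij}\bar{\mathcal H}_{lm}=\mathbb E(\mathcal Q_{il}\mathcal Q_{jm}-\mathcal Q_{im}\mathcal Q_{jl}).\tag{A1}$$

A Pfaffian is the top coefficient of the exponential of a two-form. For a centered Gaussian two-form $Z$, we have $\mathbb Ee^Z=\exp(\frac12\mathbb E\,Z\wedge Z)$. By Eq. (A1), the forms $\mathcal H\oplus\mathcal H^\dagger$ and $\left(\begin{smallmatrix}0&\mathcal Q\\-\mathcal Q^T&0\end{smallmatrix}\right)$ have the same $\mathbb E\,Z\wedge Z$. With $\mathcal M=\iota(M_N)$, it follows that

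$$\mathbb E|\operatorname{Pf}(\mathcal H+\mathcal M)|^2=\pm\mathbb E\operatorname{Pf}\begin{pmatrix}\mathcal M&\mathcal Q\\-\mathcal Q^T&\mathcal M^\dagger\end{pmatrix}=\mathbb E\Big[\det\mathcal Q\,\det{}^{1/2}\big(1+\mathcal Q^{-1}\mathcal M\mathcal Q^{-T}\mathcal M^\dagger\big)\Big].\tag{A2}$$

The square root is the polynomial in $\mathcal M$ and $\mathcal M^\dagger$ that equals one at $\mathcal M=0$.

### 2. Large-$N$ Limit

Set $Z_{N,k}=\mathbb E|\det\mathcal Q|$ and $Q=\sqrt N\,Y$. In our normalization, $v=2$ in the chiral classes with $d=1$, and $v=1$ otherwise. The product of $|\det\mathcal Q|$ and the Gaussian weight therefore contains, for each $Y$, a factor proportional to

$$|\det Y|^{m}\exp\big[-\alpha N(\operatorname{Tr}YY^\dagger-\log\det YY^\dagger)\big],$$

where $m$ and $\alpha>0$ are constants. This measure concentrates on unitary $Y$. By invariance, its limit is Haar measure on the orthogonal, symplectic or unitary group.

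The Pfaffian in Eq. (A2) factorizes over the fixed coordinate set, enlarged if necessary to be preserved by $\Omega$, and its complement. On the complement $\mathcal M\mathcal M^\dagger=|z_N|^2I$, so the Hadamard–Fischer inequality bounds that factor by $\det^{1/2}(|z_N|^2+\mathcal Q\mathcal Q^\dagger)$. The other factor is a polynomial of fixed degree. Thus the region outside any neighborhood of the unitary matrices contributes an exponentially small fraction of $Z_{N,k}$.

Inside a small neighborhood, the integrand divided by $|\det\mathcal Q|$ converges uniformly. We may therefore take $\mathcal U=\sqrt N\mathcal Q^{-1}$ to be built from Haar matrices, and evaluate the limit of

$$\mathbb E\big[\det\mathcal U^{-1}\,\mathcal E(M_N/\sqrt N)^{1/2}\big],\qquad \mathcal E(X)=\det\big(1+\mathcal U\iota(X)\mathcal U^T\iota(X)^\dagger\big).\tag{A3}$$

Write $\chi(\zeta)=1+w_0+w_1\zeta+w_2\zeta^{-1}$. We show below that

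$$\det\mathcal U^{-1}=e^{-i\nu\sum\theta_j},\qquad \mathcal E(-z_NI/\sqrt N)^{1/2}\to e^{s\sum\cos\theta_j},\qquad \mathcal E(\mu)=\prod_j\chi(e^{i\theta_j})^2.\tag{A4}$$

Removing finitely many coordinates does not change the middle limit. The sign of $\mathcal E(\mu)^{1/2}$ is fixed by replacing $\mu$ with $t\mu$ and comparing polynomials in $t$. Hence Eq. (A4) proves the lemma.

### 3. Chiral Classes

Here $\iota(X)=Y\otimes E$ and $\mathcal U=\bigoplus_iI\otimes U_i$. In Eq. (A3), the block $Y_{ij}$ acquires the tensor factor $U_iEU_j^TE^T$. This factor is $I$ for the blocks of $X_-$. It is a matrix $W$ for $X_{11}$ and $W^{-1}$ for $X_{22}$, where:

- in BDI$_0$, $W=(\det U)I_2$ with $U\in\mathrm U(2)$;
- in CI$_0$, AIII$^\dagger$ and DIII$_0$, $W=U_1U_2^{-1}$ with independent $U_i$ in SU(2), U(2) and O($k$), respectively;
- in CII$_0$, $W=UU^T$ with $U\in\mathrm U(k)$.

The eigenphases of $W$ have the laws in Table II. For $\beta=1$ they are $(\theta,\theta)$ or $(\theta,-\theta)$, and we keep one. The block sizes give the first identity in Eq. (A4). Diagonalizing $W$ gives

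$$\mathcal E(X)=\prod_\zeta\det\big(1+X(\zeta)X^\dagger\big),\qquad X(\zeta)=\begin{pmatrix}\zeta X_{11}&X_{12}\\X_{21}&\zeta^{-1}X_{22}\end{pmatrix}.$$

The product is over the eigenvalues of $W$, each taken twice in AIII$^\dagger$. This gives the second statement in Eq. (A4).

If $\mu$ has rank one, so does $\mu(\zeta)$, and $\det(1+\mu(\zeta)\mu^\dagger)=1+\operatorname{Tr}\mu(\zeta)\mu^\dagger=\chi(\zeta)$.

If $d=2$, write $\Omega\mu=rr'^T-r'r^T$. An $\mathrm{SL}_2$ change of $(r,r')$ simultaneously diagonalizes the Gram matrices of their components in the two chiral blocks. The determinant then splits into two rank-one determinants. Their product is $\chi(\zeta)^2$ in CII$_0$ and $\chi(\zeta)\chi(\zeta^{-1})$ in DIII$_0$.

In CI$_0$ we have $w_1=w_2$, and in DIII$_0$ the spectrum of $W$ is closed under inversion. The last identity in Eq. (A4) follows in all five classes.

### 4. Classes D and C

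Here $\mathcal U=I\otimes U$, with $U\in\mathrm O(4)$ or $U\in\mathrm{Sp}(2)\subset\mathrm U(4)$. Put $Y_\pm=\Omega X_\pm$. Let $\Sigma=iJ_4$ in class D and $\Sigma=iJ_4^{-1}$ in class C, and let $\Sigma'=U\Sigma U^{-1}$. Then

$$\mathcal E(X)=\det\big[1+(Y_-\otimes I+Y_+\otimes\Sigma')(Y_-\otimes I+Y_+\otimes\Sigma)^\dagger\big].$$

The Hermitian involutions $\Sigma$ and $\Sigma'$ decompose into two blocks of the form $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&\zeta\\\zeta^{-1}&0\end{smallmatrix}\right)$, with $\zeta=e^{i\theta_j}$.

In class D with $\det U=1$, the matrix $UJ_4U^T$ is uniform on the two-sphere of self-dual complex structures. The angles are then $(\theta,-\theta)$ with $\cos\theta$ uniform. If $\det U=-1$, it is anti-self-dual and commutes with $J_4$, which gives $(0,\pi)$.

In class C, the space $\mathrm{Sp}(2)/\mathrm U(2)$ has root system $C_2$ with multiplicities one. Its radial density [15] is proportional to $|\cos\theta_1-\cos\theta_2|\sin\theta_1\sin\theta_2$.

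These are the laws in Table II, and the first two statements in Eq. (A4) follow.

For $\mu$ of rank one, Takagi's factorization reduces $\Omega\mu$ by a unitary congruence to $\left(\begin{smallmatrix}m_1&\alpha\\-\alpha&m_2\end{smallmatrix}\right)$, with $m_1m_2+\alpha^2=0$. After permuting rows and columns, the $4\times4$ matrix $\left(\begin{smallmatrix}Y_-&\zeta Y_+\\\zeta^{-1}Y_+&Y_-\end{smallmatrix}\right)$ splits into two rank-one blocks. They contribute $\chi(\zeta)\chi(\zeta^{-1})$. In class C we have $w_1=w_2$, and in class D the values of $\zeta$ are closed under inversion. This completes the proof of Eq. (A4). ∎

## Appendix B: Number of Small Eigenvalues

We show that for each fixed $r>0$,

$$\mathbb P\big(n(r)>C_rN/\log N\big)\le Ce^{-\delta N},\qquad\delta>0.\tag{B1}$$

Let $\Lambda$ be the modulus of the product of the nonzero eigenvalues of $H$. Let $\Lambda_0$ be the product of its nonzero singular values. Both are taken with full multiplicity. The singular value decomposition gives $\Lambda=\Lambda_0|\det S_0|$, where $S_0=L_0^\dagger R_0$ is formed from orthonormal frames of $\ker H^\dagger$ and $\ker H$.

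By invariance under admissible pairs, $S_0$ is determined by a corner of fixed size of a circular-ensemble matrix. The density of that corner is bounded by a power of $N$. Hence $|\det S_0|\ge e^{-N}$ except with exponentially small probability.

The squared singular values of each Gaussian block of $H$ form a Laguerre ensemble. By the bidiagonal model [16], their product is, up to a fixed rescaling of each factor, a product of independent gamma variables. The $j$th has shape at least $j/2$. Markov's inequality for a small negative moment gives $\Lambda_0\ge C^{-N}N^{dN/2}$, except with exponentially small probability. With the same kind of exception, the operator norm of $H$ is at most $C\sqrt N$.

On these events,

$$C^{-N}N^{dN/2}\le\Lambda\le r^{d(n(r)-\nu)}\big(C\sqrt N\big)^{d(N-n(r))}.$$

Taking logarithms proves Eq. (B1). ∎

## Appendix C: Identification of $\mathcal P_1$

### 1. Classes with $\beta=1$

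We integrate Eq. (5) directly, first in $y$ and then with $2K_m(s)=\int_{\mathbb R}e^{mt-s\cosh t}dt$. With all Bessel functions evaluated at $s$, the results are

$$\begin{aligned}\mathcal P^{\mathrm{BDI}_0}&=I_\nu\Big(sK_\nu+\int_s^\infty K_\nu\Big)+\frac s2\big(I_{\nu-1}K_{\nu+1}+I_{\nu+1}K_{\nu-1}\big),\\ \mathcal P^{\mathrm{CI}_0}&=sI_1K_1+(I_1+sI_2)K_0.\end{aligned}$$

These agree with Table III, because $I_{\nu-1}K_{\nu+1}-I_{\nu+1}K_{\nu-1}=2\nu/s^2$ and $sI_2=sI_0-2I_1$.

For $\beta=2$ and $4$, it suffices to prove that

$$R_1\propto(s\mathcal P_1)'.\tag{C1}$$

Indeed, $s\mathcal P$ is then an affine function of $s\mathcal P_1$. The Bessel asymptotics give $\mathcal B_m(x)=1+O(x^{-2})$ and show that every entry of Table III satisfies the limit in Eq. (17). This forces $\mathcal P=\mathcal P_1$. We will use the identity $(x\mathcal B_m)'=2xI_mK_m$.

### 2. Classes with $\beta=2$

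Choose one eigenvalue from each pair. Their joint density is proportional to $\prod_{a<b}|\lambda_a^2-\lambda_b^2|^2\prod_aw(|\lambda_a|^2)$. In class AIII$^\dagger$, $w(s)=s^{\nu+1}K_\nu(s)$; see Ref. [17], Eqs. (9) and (10), at maximal non-Hermiticity.

In classes D and C, $H$ lies in a complex classical Lie algebra. Conjugating it into a Borel subalgebra by the compact group produces the Jacobian $\prod_{\alpha>0}|\alpha(\lambda)|^2$ over the positive roots; compare Ref. [18]. This gives $w(s)=s^\nu e^{-s}$ in class D and $w(s)=se^{-s}$ in class C.

The monomials $z^{2j}$ are orthogonal for these weights. Summing them gives, in the three classes,

$$\pi R_1=2sI_\nu(s)K_\nu(s),\qquad 1+(-1)^\nu e^{-2s},\qquad 1-e^{-2s}.$$

Each satisfies Eq. (C1).

### 3. Classes with $\beta=4$

A pair $\pm z$ gives a projective line of solutions $([x_1],[x_2])$ of

$$Ax_2=\alpha_1x_1,\qquad Bx_1=\alpha_2x_2,\qquad\alpha_1\alpha_2=z^2.$$

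We select one by imposing $g^Tx_1=0$, where $g$ is an independent standard complex Gaussian vector, and apply the Kac–Rice formula.

In CII$_0$, symmetry lets us take $x_1=x_2=e_1$. The equations say that the first columns of $A$ and $B$ are multiples of $e_1$, and the equation $A_{21}=-B_{21}=0$ is shared.

In DIII$_0$, solutions lie on the manifold $x_1^Tx_2=0$. On it we take $x_1=e_1$ and $x_2=e_2$. The equations are $A_{j2}=B_{j1}=0$ for $j\ge3$.

In both cases, including $g_1=0$, the number of equations equals the dimension. The constrained entries and $\alpha_1,\alpha_2$ are independent standard complex Gaussians.

Let $\delta_i$ be the transverse variation of $x_i$ within the first two coordinates, and let $\xi_i$ be its variation in the others. We have $\alpha_1\delta_1=\alpha_2\delta_2$ in CII$_0$ and $\delta_1=-\delta_2$ in DIII$_0$. The remaining linearized eigenvector equations are

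$$\mathsf K\binom{\xi_1}{\xi_2}=-\binom{\delta_2r_1}{\delta_1r_2},\qquad \mathsf K=H'-\operatorname{diag}(\alpha_1I,\alpha_2I),$$

where $r_1,r_2$ are independent standard Gaussian vectors. The complex Jacobian is $\pm(\det\mathsf K)\,g^T\delta x_1$. It is evaluated at $(\delta_1,\delta_2)=(\alpha_2,\alpha_1)$ in CII$_0$ and at $(1,-1)$ in DIII$_0$.

Write $|\alpha_{1,2}|^2=se^{\pm t}$. The law of $(s,t)$ is proportional to $se^{-2s\cosh t}\,ds\,dt$. We have $\mathsf K=D(H'-z)D$ with $D=\operatorname{diag}(\vartheta I,\vartheta^{-1}I)$ and $\vartheta^2=\alpha_1/z$. With $\mathsf R=(H'-z)^{-1}$, the mean squared modulus of the Jacobian is therefore

$$e^{2\nu_*t}\,\mathbb E\Big\{|\det(H'-z)|^2\Big[|\delta_1|^2\big(1+\operatorname{Tr}\mathsf R_{12}\mathsf R_{12}^\dagger\big)+|\delta_2|^2e^{-t}\operatorname{Tr}\mathsf R_{11}\mathsf R_{11}^\dagger\Big]\Big\}.$$

To evaluate the traces, apply Lemma 4 with $k=2$ and $\Omega\mu=\eta(e_ie_j^T-e_je_i^T)$. This perturbation multiplies $\Delta(H'-z)$ by $1\pm\eta\sqrt N(\mathsf R\Omega^{-1})_{ij}$. Both sides of the lemma are polynomials of bounded degree in $\eta$ and $\bar\eta$, so we may compare the coefficients of $|\eta|^2$.

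After summing over $i$ and $j$, the traces of $\mathsf R_{12}$ and $\mathsf R_{11}$ contribute asymptotically $NZ_{N,2}/4$ times $2\langle1\rangle$ and $\langle e^{i\theta_1}+e^{i\theta_2}\rangle$, respectively. The term without a trace is smaller by a factor of order $N$. These limits are locally uniform in $s>0$, so they determine $R_1$ up to a constant.

Put $x=2s$ and evaluate all Bessel functions at $x$. In DIII$_0$, the O(2) averages are $2\langle1\rangle=I_0+(-1)^\nu$ and $\langle e^{i\theta_1}+e^{i\theta_2}\rangle=I_1$. Integration over $t$ gives

$$R_1\propto x\big[K_0(I_0+(-1)^\nu)+K_1I_1\big].$$

In CII$_0$, put $m=2\nu$ and $\mathcal I=\int_0^xI_m$. For COE(2), the half-sum of the angles and the cosine of their half-difference can be taken independent and uniform. Hence $\langle1\rangle=\mathcal I/x$ and

$$\langle e^{i\theta_1}+e^{i\theta_2}\rangle=2\int_0^1vI_{m-1}(xv)\,dv=\frac{2[xI_m+(m-1)\mathcal I]}{x^2}.$$

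Integration over $t$ gives

$$R_1\propto K_m[xI_m+(m-1)\mathcal I]+xK_{m-1}\mathcal I=xI_mK_m-(xK_m)'\,\mathcal I.$$

In both classes, the last expression equals $(s\mathcal P_1)'$ computed from Table III. This proves Eq. (C1). These formulas and Eq. (5) also show that $R_1>0$ for $s>0$ in all seven classes, so $\mathbb P_z$ is well defined. ∎

## References

[1] Z. Chen, Z. Xiao and S. Ryu, *Universal eigenvector statistics of non-Hermitian random matrices*, arXiv:2609.22079.

[2] Z. Chen, Z. Xiao, Y. Liu and S. Ryu, preprint (2026) on the duality between Hermitian and non-Hermitian level statistics, as cited in Ref. [1].

[3] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).

[4] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).

[5] Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018).

[6] M. Osman, *Universality for diagonal eigenvector overlaps of non-Hermitian random matrices*, arXiv:2409.16144.

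[7] G. Akemann, Y. V. Fyodorov and D. V. Savin, *Spectral density and eigenvector nonorthogonality in complex symmetric random matrices*, arXiv:2511.21643.

[8] Y. V. Fyodorov, *Microscopic parametric correlations and spectral rigidity in the non-Hermitian threefold way*, arXiv:2609.13434.

[9] Y. V. Fyodorov, *Kac–Rice inspired approach to non-Hermitian random matrices*, arXiv:2506.21058.

[10] G. Akemann, N. Aygün, M. Kieburg and P. Päßler, J. Phys. A **58**, 125204 (2025); A. Kulkarni, K. Kawabata and S. Ryu, J. Phys. A **58**, 225202 (2025).

[11] P. J. Forrester, J. Phys. A **58**, 075201 (2025); *Dualities in random matrix theory*, arXiv:2501.07144.

[12] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010), Chaps. 3 and 4.

[13] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[14] S. Belinschi, M. A. Nowak, R. Speicher and W. Tarnowski, J. Phys. A **50**, 105204 (2017).

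[15] S. Helgason, *Groups and Geometric Analysis* (Academic Press, 1984), Chap. I, §5.

[16] I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).

[17] J. C. Osborn, Phys. Rev. Lett. **93**, 222001 (2004), arXiv:hep-th/0403131.

[18] A. Prats Ferrer, B. Eynard, P. Di Francesco and J.-B. Zuber, *Correlation functions of Harish-Chandra integrals over the orthogonal and the symplectic groups*, arXiv:math-ph/0610049.
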